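# Causal Nonlinear Sampling of Finite-Energy Band-Limited Signals: Global Recovery and Generic Blind Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider finite-energy band-limited signals that are sampled at the output of a causal, time-invariant nonlinear device. The device may have infinite memory, and need not be monotone or invertible. We assume that it is strictly differentiable at zero input, and that its linearization there is a stable sampler in the peak norm. For low-pass signals, the latter means exactly that the sampling density exceeds the Nyquist rate and the small-signal response has no zero in the band. We prove that the samples then determine every signal, whatever its amplitude. If the device also forgets past overloads, then under a peak constraint the noise gain is at most exponential in the signal energy, and this order is attained. If moreover its derivative is Lipschitz, a sequential linearization method started from zero reaches this accuracy when the noise is exponentially small in the energy. We then treat unknown devices that have a convergent Volterra series near zero. For a generic input, noise-free uniform samples with a guard band determine the input and all Volterra kernels, up to linear filtering of the input. Examples show that uniqueness can fail at the Nyquist rate, and without causality.

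**Index Terms**—Blind identification, causality, generalized sampling, nonlinear sampling, Volterra series, Wiener–Hammerstein.

## I. INTRODUCTION

A signal usually reaches an analog-to-digital converter through sensors, amplifiers and filters. This chain has memory, and it is nearly linear only for weak inputs. Its output is in general not band-limited, so sampling aliases the distortion into the signal band. Two questions follow. Does the rate that suffices for the linear chain still determine the input? If so, must the chain be known?

Two idealized cases are classical. If an invertible static distortion is followed by pointwise sampling, it can be undone sample by sample [2]. If a strictly monotone distortion is followed by an ideal low-pass filter, uniqueness follows from a theorem of Beurling [3].

Dvorkind, Eldar and Matusiak [1] treated a static distortion followed by an arbitrary stable linear sampler. They proved recovery in a general subspace, provided that at every amplitude the slope of the distortion stays in a range set by the angle between the signal and sampling spaces. They observed recovery outside this range in simulations, and left open the cases of noisy samples and of an unknown nonlinearity. The theory was developed further in [4]–[6], under conditions that still restrict the derivative at all inputs. More general samplers appear in [7], with stable invertibility as a hypothesis. Compensation of Volterra models at the input Nyquist rate is discussed in [8].

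A second line of work uses the decay of finite-energy signals. Above the Nyquist rate, such signals are determined by their modulo samples [9], [10], by pointwise samples of any static distortion that is invertible near zero [11], and by the output of encoders that leave the tails unchanged [12]. For modulo samples, an energy bound also gives Lipschitz stability [13]. These arguments rely on all but finitely many samples being exact values of the signal, possibly after a pointwise correction. Once a curved characteristic is followed by a filter, no sample need have this property.

For unknown distortions, methods that tune a static compensator to remove out-of-band energy were developed in [14], [15]. Boyd and Chua [16] showed that the complete input–output map determines the blocks of a Wiener–Hammerstein system, up to gains and delays. We are not aware of an identifiability theorem for a general nonlinearity with memory, in which only the band of the input is known.

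In this paper, we answer both questions by exploiting causality. The signals have finite energy and occupy finitely many bands. The device is causal, time invariant and strictly differentiable at zero, and its linearization is a stable sampler in the peak norm. We prove the following.

1. Every signal is determined by its samples. Nothing else is required of the response to large inputs (Theorem 2).
2. If the device forgets overloads, then signals of bounded peak and energy at most $E$ are determined with noise gain $O(e^{CE})$ (Theorem 3). This order cannot be improved in general.
3. If, in addition, the derivative is Lipschitz and the noise is below $e^{-C(1+E)}$, a sequence of convex feasibility problems attains a gain of this order without an initial guess (Theorem 4).
4. If the device is unknown but analytic near zero, uniform noise-free samples with a guard band determine a generic input and all Volterra kernels, up to a linear filter (Theorem 5). For a static nonlinearity followed by a filter, both unknown, only a gain and a delay remain undetermined (Corollary 1).

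Compared with [1], we give up general subspaces, noncausal samplers and the critical rate. The constants come from a compactness argument and are not explicit.

The main tool is a new sampling inequality. It allows $N$ samples to be lost, and each of the others to be perturbed by a fixed fraction of the largest earlier value of the signal. The lost samples cost a factor $e^{CN}$, but the admissible fraction does not depend on $N$.

Section II fixes the notation and the assumptions, and Section III formulates the problem. The sampling inequality is proved in Section IV and applied to uniqueness and stability in Section V. Section VI presents the algorithm, and Section VII treats unknown devices. Section VIII gives examples that mark the limits of the theory. Three proofs are deferred to the appendixes.

## II. NOTATIONS AND MATHEMATICAL PRELIMINARIES

We write $\hat f(\omega)=\int f(t)e^{-j\omega t}dt$, $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$, $t_+=\max(t,0)$ and
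$$\|f\|_{\le t}=\sup_{\tau\le t}|f(\tau)|.$$
A *causal filter* is a finite real measure $h$ on $[0,\infty)$. Its total variation is $\|h\|$, and its frequency response is $H=\hat h$. The letter $C$ denotes constants that may change from line to line.

The spectral support $\Sigma=-\Sigma$ is a finite union of disjoint intervals $[\nu_l-\Omega_l,\nu_l+\Omega_l]$, with $\Omega_l>0$. Put $\Omega=\max_l\Omega_l$. Let $\mathcal B$ be the space of bounded real functions with spectrum in $\Sigma$. The signal space is $\mathcal A=\mathcal B\cap L_2$. Its members vanish at infinity and satisfy $\|f\|_\infty+\|f'\|_2\le C\|f\|_2$. We set
$$\mathcal A(R,E)=\{y\in\mathcal A:\ \|y\|_\infty\le R,\ \|y\|_2^2\le E\}.$$

Every $f\in\mathcal B$ splits uniquely into baseband components,
$$f(t)=\sum_l e^{j\nu_lt}f_l(t),\qquad |f_l(t+j\sigma)|\le\|f_l\|_\infty e^{\Omega_l|\sigma|},\tag{1}$$
where the $f_l$ are entire and bounded on the real line. Replacing $f_l(t)$ by $f_l((1-\epsilon)t)\operatorname{sinc}(\epsilon\Omega_lt/\pi)$ shows that $f$ is a bounded pointwise limit of members of $\mathcal A$.

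We use three standard facts [22], [23].

- *Wiener's lemma.* If $H$ has no zero on $\Sigma$, then $1/H$ agrees near $\Sigma$ with the transform of a real $L_1$ function. Convolution with $h$ is then boundedly invertible on $\mathcal A$ and on $\mathcal B$.
- *The Phragmén–Lindelöf principle.* A subharmonic function in a half-plane that is bounded above, and has nonpositive upper limits at the finite boundary points, is nonpositive.
- If finitely many functions $f_l$ are entire, then $\log\sum_l|f_l|$ is subharmonic.

### A. Assumptions on the Device

A *device* is an operator $M$ that maps bounded continuous real functions to real functions, commutes with time shifts, and satisfies $M(0)=0$. It is causal: $M(u)(t)$ depends only on the restriction of $u$ to $(-\infty,t]$. Throughout, we assume strict differentiability at zero.

**(D1)** There is a causal filter $h$, the *small-signal response*, with the following property. For each $\eta>0$ there is $a>0$ such that
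$$|M(u)(t)-M(v)(t)-(h*(u-v))(t)|\le\eta\|u-v\|_{\le t}\tag{2}$$
whenever $\|u\|_{\le t},\|v\|_{\le t}\le a$.

Some results need one or more of the following conditions. The first is a form of fading memory, in the spirit of [17].

**(D2)** *Overloads are forgotten.* For all $R,\eta>0$ there are $a,D>0$ such that (2) holds whenever $\|u\|_{\le t},\|v\|_{\le t}\le R$ and $|u|,|v|\le a$ on $[t-D,t]$.

**(D3)** *Lipschitz derivative.* There are linear operators $M'_v$, and for each $R$ a constant $U$, such that for $\|u\|_\infty,\|v\|_\infty\le R$,
$$|M(u)(t)-M(v)(t)-(M'_v(u-v))(t)|\le U\|u-v\|_{\le t}^2.$$

**(D4)** *Analyticity at zero.* For small $\|u\|_{\le t}$ we have $M(u)(t)=\sum_{k\ge1}(P_ku)(t)$, where
$$(P_ku)(t)=\int u(t-\tau_1)\cdots u(t-\tau_k)\,dh_k(\tau_1,\dots,\tau_k).$$
The Volterra kernels $h_k$ are symmetric real measures on $[0,\infty)^k$ with $\|h_k\|\le C^k$. We write $H_k=\hat h_k$. This condition implies (D1) with $h=h_1$.

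For example, consider the Wiener–Hammerstein system
$$M(y)=s*m(q*y),\tag{3}$$
where $q,s$ are causal filters and $m$ is a locally bounded Borel function with $m(0)=0$. If $m$ is continuously differentiable near zero, then (D1) holds with $h=m'(0)\,s*q$. This covers saturation, the sine characteristic simulated in [1], and modulo folding, each followed by any causal filter.

If $m$ is also locally Lipschitz, then (D2) holds. Indeed, for small $a$ and large $D$, the functions $q*u$ and $q*v$ are small on $[t-D/2,t]$. The function $m(x)-m'(0)x$ has a small Lipschitz constant near zero, and $s$ has little mass beyond $D/2$. Finally, (D3) holds if $m'$ is locally Lipschitz, and (D4) holds if $m$ is analytic at zero.

## III. PROBLEM FORMULATION

Let $\{t_n\}_{n\in\mathbb Z}$ satisfy $\inf_n(t_{n+1}-t_n)>0$. We wish to recover $y\in\mathcal A$ from
$$c_n(y)=M(y)(t_n).$$
Our only further requirement on the sampling times concerns the linearized problem.

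**(L)** There is $K_0$ such that $\|f\|_\infty\le K_0\sup_n|(h*f)(t_n)|$ for all $f\in\mathcal A$.

The following dual form of (L) is the balayage argument of Beurling [18].

*Lemma 1:* Assume (L). For all $x,\theta\in\mathbb R$ there is a measure $\lambda$ on $\{t_n-\theta\}$, with $\|\lambda\|\le K_0$, such that
$$f(x)=\int(h*f)\,d\lambda\tag{4}$$
for all $f\in\mathcal A$. Any finite measure that satisfies (4) on $\mathcal A$ also satisfies it on $\mathcal B$.

*Proof:* By (L) and shift invariance, the map $\{(h*f)(t_n-\theta)\}\mapsto f(x)$ is a functional of norm at most $K_0$ on a subspace of the sequences that tend to zero. The Hahn–Banach theorem gives $\lambda$. The last claim follows from the approximation after (1) and dominated convergence. □

Condition (L) is easy to check. Let
$$D^-=\lim_{L\to\infty}\ \inf_x\ \#\{n:t_n\in[x,x+L]\}/L .$$

*Proposition 1:*

a) If $\Sigma=[-\Omega,\Omega]$, then (L) holds if and only if $H$ has no zero on $\Sigma$ and $D^->\Omega/\pi$.

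b) For general $\Sigma$, (L) holds if $H$ has no zero on $\Sigma$ and, for some $\epsilon>0$, we have $\|f\|_2^2\le C\sum_n|f(t_n)|^2$ for all $f\in L_2$ with spectrum in $\Sigma+[-\epsilon,\epsilon]$.

*Proof:* By Lemma 1, (L) extends to $\mathcal B$. Applied to $\cos\omega t$, it shows that $H(\omega)\ne0$ on $\Sigma$. Wiener's lemma therefore reduces both parts to the case in which $h$ is the unit impulse.

Part a) is then Beurling's theorem [18]: the inequality $\|f\|_\infty\le C\sup_n|f(t_n)|$ holds on $\mathcal B$ if and only if $D^->\Omega/\pi$. For b), take a Schwartz function $\chi$ with spectrum in $[-\epsilon,\epsilon]$ and $\chi(0)=1$. Then
$$|f(x)|\le C\|f\chi(\cdot-x)\|_2\le C\sup_n|f(t_n)|.\qquad\square$$

Periodic nonuniform patterns satisfying the sampling hypothesis of b) exist at densities arbitrarily close to the Landau rate $|\Sigma|/2\pi$ [19], [20]. Uniform sampling $t_n=nT$ satisfies it under the guard band condition

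**(G)** the sets $\Sigma+2\pi k/T$, $k\in\mathbb Z$, are pairwise disjoint.

For low-pass signals, (G) reads $T<\pi/\Omega$.

## IV. A CAUSAL SAMPLING INEQUALITY

Throughout this section we assume (L). The plan is to examine $f$ at a point where a weighted version of it is nearly maximal. The weight decreases with time, so that the past of $f$ is controlled at this point. As with Carleman weights, it is also designed to keep the point away from the unreliable samples.

We first show that a function with controlled growth around a point is detected by a nearby sample.

*Lemma 2:* There is $\kappa\in(0,1)$ with the following property. Let $f\in\mathcal B$, $t_*\in\mathbb R$ and $\mu=\sum_l|f_l(t_*)|>0$. Suppose that for all $l,t,\sigma$,
$$|f_l(t_*+t+j\sigma)|\le2\mu\exp\big(\kappa t_++(\Omega_l+\kappa)|\sigma|\big).\tag{5}$$
Then $|(h*f)(t_n)|\ge\kappa\mu$ for some $n$ with $|t_n-t_*|\le1/\kappa$.

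*Proof:* See Appendix I. □

We fix $\kappa$ and the constants
$$\delta=\kappa/12,\qquad\Gamma=3\Omega+9,\qquad\Lambda=4e^{2\pi(\Gamma+1)/\kappa},$$
which depend only on the linear problem. Define
$$r_n(f)=\big(|(h*f)(t_n)|-\delta\|f\|_{\le t_n}\big)_+.$$
The reason for this definition is that, whenever (2) holds at $t_n$ with $\eta=\delta$,
$$r_n(u-v)\le|c_n(u)-c_n(v)|.\tag{6}$$

### A. Weighted Estimates

*Definition 1:* A *barrier* is a bounded continuous function $\phi(t+j\sigma)$ on $\sigma\ge0$ that is harmonic for $\sigma>0$, and there satisfies $0\le\partial_t\phi\le\kappa$ and $\partial_\sigma\phi\le\kappa$. A real point $b$ is *shielded* if $\phi(b+j)\le\phi(b)-\Gamma$.

*Lemma 3:* For every barrier $\phi$ and every $f\in\mathcal B$,
$$\delta\sup_te^{-\phi(t)}|f(t)|\le\sup_{t_n\text{ not shielded}}e^{-\phi(t_n)}r_n(f).$$

*Proof:* Assume $f\ne0$, and let $B=\sup_te^{-\phi(t)}\sum_l|f_l(t)|$, which is finite. By (1) and the Phragmén–Lindelöf principle, for $\sigma\ge0$,
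$$|f_l(t\pm j\sigma)|\le Be^{\phi(t+j\sigma)+\Omega_l\sigma},\qquad\sum_l|f_l(t\pm j\sigma)|\le Be^{\phi(t+j\sigma)+\Omega\sigma}.\tag{7}$$
Choose $t_*$ with $\mu=\sum_l|f_l(t_*)|\ge Be^{\phi(t_*)}/2$.

We claim that no shielded point $b$ satisfies $|b-t_*|\le1/\kappa$. Suppose one does, and let $t+j\sigma$ run over the circle of radius 2 about $t_*$. On the whole circle, $\phi(t+j|\sigma|)\le\phi(t_*)+5$. On the two thirds of it where $|\sigma|\ge1$,
$$\phi(t+j|\sigma|)\le\phi(b+j)+1+3\kappa\le\phi(t_*)+5-\Gamma.$$
The sub-mean value inequality for $\log\sum_l|f_l|$, together with (7), gives
$$\log\mu\le\log(2\mu)+2\Omega+5-\tfrac23\Gamma=\log(2\mu)-1.$$
This is false, which proves the claim.

The first bound in (7) and Definition 1 imply (5). Let $n$ be given by Lemma 2. By the claim, $t_n$ is not shielded. Since $\phi$ is nondecreasing on the real line,
$$\|f\|_{\le t_n}\le Be^{\phi(t_n)}\le2e\mu.$$
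Hence $r_n(f)\ge(\kappa-2e\delta)\mu\ge\kappa\mu/2\ge\delta Be^{\phi(t_n)}$. As $|f|\le\sum_l|f_l|$ on the real line, the lemma follows. □

### B. Construction of Barriers

Adding one barrier for each lost sample would violate the slope bound. We combine their contributions inside a holomorphic function with bounded imaginary part instead.

Let $\psi$ be the continuous function with $\psi(t)=0$ for $t\ge0$, $\psi(t)=-\kappa\Lambda$ for $t\le-4\Lambda$, and
$$\psi'(t)=\frac\kappa\pi\arccos\sqrt{\frac{|t|}{4\Lambda}},\qquad-4\Lambda<t<0.$$
This is consistent because $\int_0^1\arccos\sqrt x\,dx=\pi/4$. Note that
$$0\le\psi'\le\kappa/2,\qquad\psi(-1)\le-\kappa/3.\tag{8}$$

*Lemma 4:* Let $Q(z)=1+\sum_iS_i/(z-b_i)$ be a finite sum with real $b_i$ and $S_i>0$, and put $S=\sum_iS_i$. There is a barrier $\phi$ such that:

a) $\partial_t\phi\le\kappa/2$ and $\partial_\sigma\phi\le\kappa/2$, and $-\kappa S/4\le\phi\le0$ on the real line;

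b) if $b$ is real and $|Q(b+j\sigma)|\ge\Lambda$ for $0<\sigma\le1$, then $\phi(b+j)\le\phi(b)-\Gamma-1$;

c) if $Q(z)=1+4\Lambda\ell/(z-\tau)$, then $\phi(t)=\ell\psi((t-\tau)/\ell)$ for real $t$.

*Proof:* In the upper half-plane $\operatorname{Im}Q<0$, so the principal root $\sqrt Q$ lies in the fourth quadrant. Therefore
$$\Phi=\frac\kappa\pi\log\frac2{1+\sqrt Q}$$
is holomorphic there, and
$$0\le\operatorname{Im}\Phi\le\frac\kappa2,\qquad\operatorname{Re}\Phi\le\frac\kappa\pi\log\frac2{\max(1,|Q|^{1/2})}.\tag{9}$$
The function $\Phi$ extends continuously to the real line, apart from logarithmic singularities at the $b_i$. Its primitives thus extend continuously to the closed half-plane.

At infinity, $\Phi$ has a convergent expansion $-\kappa S/(4\pi z)+O(z^{-2})$. Let $\phi$ be the imaginary part of a primitive, normalized so that
$$\phi(z)=-\frac{\kappa S}{4\pi}\arg z+O(1/|z|).$$
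Then $\phi$ is bounded, $\partial_t\phi=\operatorname{Im}\Phi$ and $\partial_\sigma\phi=\operatorname{Re}\Phi$. Parts a) and b) follow from (9) and the choice of $\Lambda$.

In c), the boundary value of $\operatorname{Im}\Phi$ vanishes where $Q>0$. On $(\tau-4\Lambda\ell,\tau)$ it equals $(\kappa/\pi)\arctan\sqrt{-Q(t)}$, which is $\psi'((t-\tau)/\ell)$. □

We can now state the sampling inequality. For $\tau\in\mathbb R$ and $\ell\ge1$, define the nondecreasing profile
$$w_{\tau,\ell}(t)=\exp\big(\ell\psi((t-\tau)/\ell)\big)\in[e^{-\kappa\Lambda\ell},1].$$

*Theorem 1:* Assume (L). Let $\mathcal E$ be any set of $N\ge0$ indices, and let $K(N)=\delta^{-1}e^{\kappa\Lambda N/4}$. Every $f\in\mathcal B$ satisfies
$$\|f\|_\infty\le K(N)\sup_{n\notin\mathcal E}r_n(f).\tag{10}$$
Moreover, with $w=w_{\tau,\ell}$, for all real $t$,
$$|f(t)|\le K(N)\,w(t)\max\Big\{\|h\|\,\|f\|_\infty,\ \sup_{n\notin\mathcal E,\ t_n\le\tau-\ell}\frac{r_n(f)}{w(t_n)}\Big\}.\tag{11}$$

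*Proof:* Let $\phi_1$ be the barrier of Lemma 4 for $Q_1(z)=1+\sum_{n\in\mathcal E}\Lambda/(z-t_n)$, with $\phi_1=0$ if $N=0$. For $n\in\mathcal E$ we have $|\operatorname{Im}Q_1(t_n+j\sigma)|\ge\Lambda/\sigma$, so $t_n$ is shielded. Lemma 3 gives (10).

Let $\phi_2$ be the barrier for $Q_2(z)=1+4\Lambda\ell/(z-\tau)$. If $|z-\tau|\le2\ell$, then $|Q_2(z)|\ge2\Lambda-1\ge\Lambda$. Hence Lemma 4 b) applies at each point of $[\tau-\ell,\tau]$.

By parts a) and b) of that lemma, $\phi_1+\phi_2$ is a barrier that shields both this interval and the points $t_n$, $n\in\mathcal E$. Apply Lemma 3, noting that $e^{\phi_2}=w$ on the real line. For $t_n>\tau$, use $w(t_n)=1$ and $r_n(f)\le\|h\|\|f\|_\infty$. This gives (11). □

Taking $N=0$ and $d=4\Lambda\ell$ in (11) yields, for every $d\ge4\Lambda$,
$$\|f\|_{\le\tau-d}\le\delta^{-1}\max\Big\{\|h\|\,\|f\|_\infty e^{-\kappa d/4},\ \sup_{t_n\le\tau}r_n(f)\Big\}.\tag{12}$$

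For uniform pointwise samples, and without the term $\delta\|f\|_{\le t_n}$, a bound of the form (10) follows from Turán's lemma on exponential sums [21]. Absorbing that term as a small error would require $\delta$ to be exponentially small in $N$. In Theorem 1, one $\delta$ serves for all $N$.

## V. UNIQUENESS AND STABILITY

*Theorem 2:* Assume (D1) and (L). If $y,\tilde y\in\mathcal A$ and $c_n(y)=c_n(\tilde y)$ for all sufficiently negative $n$, then $y=\tilde y$.

*Proof:* Let $f=y-\tilde y$. Both signals vanish at $-\infty$. By (D1) and (6), there is $\tau_0$ such that $r_n(f)=0$ for $t_n\le\tau_0$. Apply (11) with $N=0$ and $\tau=\tau_0+\ell$. By (8),
$$\|f\|_{\le\tau_0}\le\delta^{-1}\|h\|\,\|f\|_\infty e^{-\kappa\ell/3}.$$
Letting $\ell\to\infty$ shows that the entire function $f$ vanishes on a half-line. □

Thus, for the system (3) and low-pass signals, every rate above the Nyquist rate suffices if $m$ is continuously differentiable near zero and $m'(0)\hat s\hat q$ has no zero in the band. No bound on the slope is needed.

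To handle noise, we use the whole record and discard the samples that follow an overload too closely. As in [13], the energy limits their number.

*Theorem 3:* Assume (D2) and (L). For each $R$ there is $C$ such that, for all $E>0$ and all $y,\tilde y\in\mathcal A(R,E)$,
$$\|y-\tilde y\|_\infty\le\delta^{-1}e^{CE}\sup_n|c_n(y)-c_n(\tilde y)|.\tag{13}$$
Conversely, under (D1), if such an inequality holds with some finite constant on one set $\mathcal A(R,E)$ with $R,E>0$, then (L) holds.

*Proof:* Take $a,D$ from (D2), for the level $R+1$ and $\eta=\delta$. Call $n$ *overloaded* for $y$ if $|y|>a/2$ somewhere on $I_n=[t_n-D,t_n]$. We have
$$\max_{I_n}y^2\le\int_{I_n}\big(y^2/D+2|yy'|\big).$$
The intervals $I_n$ have bounded overlap, and $\|y'\|_2\le C\|y\|_2$. Summing over $n$ shows that at most $C_0E$ indices are overloaded, where $C_0$ does not depend on $y$ or $E$.

Let $\mathcal E$ consist of the indices overloaded for $y$ or for $\tilde y$. Outside $\mathcal E$, inequality (6) holds for this pair. Now (10) gives (13).

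For the converse, apply the assumed inequality to $\epsilon f$ and $0$, divide by $\epsilon$, and let $\epsilon\to0$ using (D1). □

If $q$ in (3) is the unit impulse and $m$ is globally Lipschitz, then $a$ and $D$ can be chosen independently of $R$. In that case (13) needs no peak constraint.

## VI. RESTORATION BY SEQUENTIAL LINEARIZATION

Suppose that $y\in\mathcal A(R,E)$ and that we observe $\tilde c_n$ with $|\tilde c_n-c_n(y)|\le\epsilon$. As in [1], we replace the consistency equations by their linearization at the current estimate. Here, however, the samples are admitted in order of time, and recent samples are matched more loosely than old ones. The method is given in Table I. Each step is a convex feasibility problem, and any solution of it may be used.

**TABLE I. SEQUENTIAL LINEARIZATION**

> 1. Set $\ell=(\kappa\Lambda)^{-1}\log\frac1{2\epsilon}$ and $y_0=0$.
> 2. Choose $\tau_0$ such that $|\tilde c_n|\le2\epsilon$ for $t_n\le\tau_0$. Put $\tau_k=\tau_0+k\ell/6$ and $w_k=w_{\tau_k,\ell}$.
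> 3. Given $y_k$, find $y_{k+1}\in\mathcal A(R,E)$ such that, for all $t_n\le\tau_{k+1}-\ell$,
> $$\big|c_n(y_k)+(M'_{y_k}(y_{k+1}-y_k))(t_n)-\tilde c_n\big|\le w_{k+1}(t_n).$$

A suitable $\tau_0$ exists because $c_n(y)\to0$ as $n\to-\infty$.

*Theorem 4:* Assume (D2), (D3) and (L). For each $R$ there is $C$ with the following property. If $y\in\mathcal A(R,E)$ and $0<\epsilon\le e^{-C(1+E)}$, then every step in Table I is feasible, and for all $k$,
$$|y_k(t)-y(t)|\le e^{C(1+E)}\epsilon\qquad\text{for }t\le\tau_k-\frac4\kappa\log\frac1{2\epsilon}.\tag{14}$$

Since $y_k$ uses only samples taken up to time $\tau_k$, the signal is recovered with a delay that is logarithmic in the noise level.

*Proof:* Keep $a,D,C_0$ from the proof of Theorem 3. If $n$ is not overloaded for $v\in\mathcal A(R,E)$, then difference quotients in (2) give
$$r_n(f)\le|(M'_vf)(t_n)|,\qquad f\in\mathcal B.\tag{15}$$
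Let $K=2K(C_0E)\max(1,R\|h\|)$, and let $U$ be as in (D3). For $C$ large enough, $2K\le e^{C(1+E)}$, and the assumption on $\epsilon$ gives $\ell\ge1$ and $e^{\kappa\ell/6}\ge2UK^2$. Note that $w_k\ge2\epsilon$, with equality on the half-line in (14). It therefore suffices to prove by induction that
$$|y_k-y|\le Kw_k\quad\text{on }\mathbb R.\tag{16}$$

If $t_n\le\tau_0$ and $n$ is not overloaded for $y$, then (6) gives $r_n(y)\le3\epsilon\le2w_0(t_n)$. By (11), the bound (16) holds for $k=0$.

Assume it for $k$. By (8), for $t\le\tau_{k+1}-\ell$,
$$w_k(t)^2\le e^{\kappa\ell/6}w_{k+1}(t)^2\le e^{-\kappa\ell/6}w_{k+1}(t).$$
Since $w_k$ is nondecreasing, $\|y_k-y\|_{\le t_n}\le Kw_k(t_n)$. By (D3), the residual of the true signal $y$ in step 3 is thus at most
$$\epsilon+UK^2w_k(t_n)^2\le w_{k+1}(t_n).$$
Hence the step is feasible.

For any solution $y_{k+1}$, the difference $f=y_{k+1}-y$ satisfies $\|f\|_\infty\le2R$, and $|(M'_{y_k}f)(t_n)|\le2w_{k+1}(t_n)$ for $t_n\le\tau_{k+1}-\ell$. Apply (15) and (11), with $\mathcal E$ the set of indices overloaded for $y_k$. This proves (16) for $k+1$. □

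## VII. UNKNOWN DEVICES

We now assume that only $\Sigma$, $T$ and the samples at $t_n=nT$ are known. Some condition on the input is necessary, since the zero signal reveals nothing about the device. We ask that a dense set of waveforms occur in the signal at small amplitudes.

*Definition 2:* A function $u\in\mathcal A$ is a *pattern* of $y\in\mathcal A$ if there are $\gamma>0$, positive numbers $a_i\to0$ and times $\theta_i\in T\mathbb Z$ such that, with $D_i=a_i^{-\gamma}$,
$$\theta_i+3D_i\to-\infty,\qquad\|y\|_{\le\theta_i+3D_i}=O(a_i),\qquad\frac{y(\theta_i+t)}{a_i}\to u(t)\ \text{ for all }t.$$
The signal $y$ is *exciting* if its patterns are dense in $\mathcal A$, in the $L_2$ norm.

This property does not involve the device, and it is generic.

*Proposition 2:* Assume (G).

a) The exciting signals contain a countable intersection of dense open subsets of $\mathcal A$.

b) Let $\zeta$ be a real Schwartz function whose transform is nonzero exactly on the interior of $\Sigma$. Let $\alpha>1/2$, and let $\xi_n$ be independent and uniform on $[-1,1]$. Then
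$$y(t)=\sum_n(1+|n|)^{-\alpha}\xi_n\,\zeta(t-nT)$$
is exciting with probability one.

*Proof:* See Appendix II. □

One ambiguity is unavoidable: a linear filter at the entrance of the device can be regarded as part of the signal. The next theorem shows that linear filtering is the only ambiguity in the input and the kernels.

*Theorem 5:* Assume (G). Let $M$ and $\tilde M$ satisfy (D4), with small-signal responses $H$ and $\tilde H$ that have no zero on $\Sigma$. Let $y\in\mathcal A$ be exciting, let $\tilde y\in\mathcal A$ be arbitrary, and suppose that
$$M(y)(nT)=\tilde M(\tilde y)(nT)\qquad\text{for all }n.$$
Then $h*y=\tilde h*\tilde y$, and for every $k$, on all of $\mathbb R^k$,
$$H_k(\omega_1,\dots,\omega_k)\prod_{p=1}^k\tilde H(\omega_p)=\tilde H_k(\omega_1,\dots,\omega_k)\prod_{p=1}^kH(\omega_p).\tag{17}$$

*Proof:* See Appendix III. □

The samples thus determine $h*y$, the output that the device would have produced without any distortion. As in [14], [15], the information comes from outside the signal band. The guard band reveals each kernel on an open set of frequencies. Causality makes the kernels holomorphic, so this set determines the in-band distortion as well.

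*Corollary 1:* Under the hypotheses of Theorem 5:

a) If $H=\tilde H$ on $\Sigma$, then $\tilde y=y$ and $\tilde h_k=h_k$ for all $k$.

b) Let $M(u)=s*m(u)$ and $\tilde M(u)=\tilde s*\tilde m(u)$, where $s,\tilde s$ are causal filters, $m,\tilde m$ vanish and are analytic at zero, and $m$ is not linear near zero. Then there are real numbers $\beta\ne0$ and $\tau$ such that
$$\tilde y(t)=\beta y(t-\tau).$$
Moreover, $s$ is a multiple of $\tilde s$ delayed by $\tau$, and near zero $m(x)$ is a multiple of $\tilde m(\beta x)$.

*Proof:* The transform of a nonzero causal filter cannot vanish on an interval, by the Schwarz reflection principle. In a), it follows that $H=\tilde H$ everywhere, and that $H\ne0$ on a dense set. The claim follows from Theorem 5 and continuity.

In b), $H_k=m_k\hat s(\omega_1+\dots+\omega_k)$, where the $m_k$ are the Taylor coefficients of $m$. Both sides of (17) are transforms of measures on $[0,\infty)^k$, so (17) persists when the $\omega_p$ lie in the lower half-plane. For the meromorphic function $G=H/\tilde H$, it reads
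$$\frac{m_k}{m_1}\,G(\omega_1+\dots+\omega_k)=\frac{\tilde m_k}{\tilde m_1}\prod_pG(\omega_p).$$
Choose $k\ge2$ with $m_k\ne0$. Logarithmic differentiation in $\omega_1$ and in $\omega_2$ shows that $G'/G$ is constant. Since $G$ is real on the negative imaginary axis, $G(\omega)=\beta e^{-j\omega\tau}$ with real $\beta$ and $\tau$. This gives the claims on $\tilde y$ and $s$. Substituting back gives $\beta m_k/m_1=\beta^k\tilde m_k/\tilde m_1$ for all $k$, which is the claim on $m$. □

For a linear $m$, part b) is false, since an unknown filter cannot be separated from its input. It is the distortion that makes the filter identifiable.

## VIII. EXAMPLES

The following examples use $\Sigma=[-\Omega,\Omega]$ and $M(y)=s*m(y)$, with a smooth $m$.

### A. The Exponential Noise Gain Is Attained

Let $m$ be Lipschitz, with $m(x)=x$ near zero and $m$ constant on $[1,\infty)$. The causal filter $s$ and the sampling times are arbitrary.

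Let $y$ be six times the convolution of the indicator of $[-L,L]$ with the Fejér kernel of bandwidth $\Omega$ and unit integral. Then $0\le y\le6$ and $\|y\|_2^2\le72L$. For large $L$, we also have $y\ge2$ on $[-L,L]$. Put
$$f(t)=\operatorname{sinc}^k\Big(\frac{\Omega t}{\pi k}\Big),\qquad k=\lfloor\Omega L/e\rfloor.$$
Then $\|f\|_\infty=1$, $\|f\|_2^2=O(L)$, and $|f|\le e^{-k}$ outside $[-L,L]$. On that interval, $m(y+f)=m(y)$.

The signals $y$ and $y+f$ thus lie in $\mathcal A(7,CL)$ and are at distance one, while their samples differ by $O(e^{-\Omega L/e})$. The exponential order in (13) is therefore optimal, at any sampling density. The constant inputs 2 and 3 show that finite energy cannot be replaced by boundedness in Theorem 2.

### B. Uniqueness Can Fail at the Nyquist Rate

Let $\Omega=\pi$, $t_n=n$ and $(s*x)(t)=x(t)+0.1\,x(t-3/2)$. The linear sampler is an isomorphism from $\mathcal A$ onto $l_2$. The function
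$$f(t)=\sum_{i\ge0}(-0.1)^i\operatorname{sinc}(t-3i/2)$$
satisfies $s*f=\operatorname{sinc}$ and $\|f\|_\infty\le10/9$. The number $d=-f(-3/2)$ is within $1/9$ of $2/(3\pi)$, so $0<d<1$.

Let $y(t)=10\operatorname{sinc}(t+3/2)$. Both $y$ and $y+f$ are below 8 at every point of $\frac12\mathbb Z$ other than $-3/2$. Take $m(x)=x+b(x)$, where $b$ is smooth and nondecreasing, $b=0$ on $(-\infty,10-d]$, and $b=10$ on $[10,\infty)$. Then $c_n(y+f)-c_n(y)$ vanishes for $n\ne0$, and equals $1-0.1\cdot10=0$ for $n=0$.

Uniqueness fails although $m'$ lies between two positive constants. At the critical rate, a restriction such as the slope condition of [1] cannot simply be dropped.

### C. Uniqueness Can Fail Without Causality

Let $t_n=nT$, for any $T>0$. Choose $y\in\mathcal A$ with $\hat y$ smooth, even and nonnegative, and $y(0)=1$. Let $m(x)=x+b(x)$, where $b$ is smooth, Lipschitz, nondecreasing, and zero exactly on $(-\infty,1-\epsilon]$. For small $\epsilon$, the function $v=b(y)$ is nonzero and supported in an interval shorter than $T$.

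For each $\omega$, infinitely many of the numbers $\hat v(\omega+2\pi k/T)$ are nonzero. Indeed, they are proportional to the Fourier coefficients of a nonzero periodic function that vanishes on an interval. Write $\operatorname{Per}$ for summation over all shifts by multiples of $2\pi/T$. By compactness, there is a smooth, even, compactly supported $\chi\ge0$ that vanishes on $\Sigma$ and satisfies $\operatorname{Per}(\chi|\hat v|^2)>0$ everywhere. Define
$$\hat s=1-\chi\,\overline{\hat v}\,\frac{\operatorname{Per}(\hat y+\hat v)}{\operatorname{Per}(\chi|\hat v|^2)}.$$
Then $s$ is the unit impulse plus a real Schwartz function, and $\hat s=1$ on $\Sigma$. However, $\operatorname{Per}(\hat s(\hat y+\hat v))=0$. By Poisson summation, $y$ has the same samples as the zero signal.

Thus oversampling and the decay of the signal do not suffice for Theorem 2, even with a rapidly decaying filter.

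## IX. CONCLUSION

For a causal device that is strictly differentiable at zero, peak-norm stability of the linearized sampler implies uniqueness for all finite-energy band-limited inputs. Under the fading memory, smoothness and peak assumptions stated above, we obtained the optimal order of the noise gain, and a method that attains it at sufficiently low noise. For analytic devices and exciting inputs, a guard band also removes the need to know the distortion.

The blind result concerns identifiability from exact samples. A quantitative version with noise, and explicit values of $\kappa$ for common filters, remain to be found.

## APPENDIX I
## PROOF OF LEMMA 2

We use Beurling's method of weak limits [18]. Suppose that the lemma fails for $\kappa=1/i$, for every $i\ge2$. Let $\theta_i$ be the point $t_*$ of the $i$th counterexample. After shifting and dividing by $\mu$, we obtain $g^i\in\mathcal B$ with
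$$\sum_l|g^i_l(0)|=1,\qquad|g_l^i(t+j\sigma)|\le2\exp\big(t_+/i+(\Omega_l+1/i)|\sigma|\big),$$
and
$$|(h*g^i)(t_n-\theta_i)|<1/i\qquad\text{whenever }|t_n-\theta_i|\le i.\tag{18}$$

By Montel's theorem, along a subsequence each $g_l^i$ converges locally uniformly to an entire function $g_l$ with $|g_l(t+j\sigma)|\le2e^{\Omega_l|\sigma|}$. By the Paley–Wiener theorem, $g=\sum_le^{j\nu_lt}g_l$ belongs to $\mathcal B$. The bands are disjoint and $\sum_l|g_l(0)|=1$, so $g\ne0$.

The $g^i$ are uniformly bounded on every left half-line. Since $h$ is causal, $h*g^i\to h*g$ locally uniformly.

Fix $x$, and let $\lambda_i$ be the measure of Lemma 1 for $\theta=\theta_i$. A subsequence converges in the weak-* topology to a finite measure $\lambda$. For $f\in\mathcal A$, the function $h*f$ vanishes at infinity. Thus $\lambda$ satisfies (4) on $\mathcal A$, and hence on $\mathcal B$. For every continuous, compactly supported $\chi$, (18) gives
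$$\int\chi\,(h*g)\,d\lambda=\lim_i\int\chi\,(h*g^i)\,d\lambda_i=0.$$
Therefore $g(x)=\int(h*g)\,d\lambda=0$. Since $x$ was arbitrary, this contradicts $g\ne0$.

## APPENDIX II
## PROOF OF PROPOSITION 2

a) For $u\in\mathcal A$ and $i\ge1$, let $\mathcal O_{u,i}$ be the set of $y\in\mathcal A$ for which there are $a\in(0,1/i)$ and $\theta\in T\mathbb Z$ with
$$\theta+3/a<-i,\qquad\|y-au(\cdot-\theta)\|_{\le\theta+3/a}<a/i.$$
This set is open, because the $L_2$ norm controls the peak on $\mathcal A$.

To see that it is dense, take any $y$ and any small $a$. If $\theta$ is sufficiently negative, then $\|y\|_{\le\theta+3/a}<a/i$, so that $y+au(\cdot-\theta)\in\mathcal O_{u,i}$.

Every member of $\bigcap_i\mathcal O_{u,i}$ has $u$ as a pattern, with $\gamma=1$. Intersecting over a countable dense set of functions $u$ proves a).

b) The series converges in $L_2$, and $|y(t)|\le C(1+|t|)^{-\alpha}$. Let $\{b_n\}$ be a finitely supported rational sequence in $[-1,1]$. By the Borel–Cantelli lemma applied to disjoint blocks, there are almost surely integers $n_i\to-\infty$ with $\xi_{n_i+n}\to b_n$ for every $n$. This holds simultaneously for all such sequences.

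Given $\beta>0$, set $\theta_i=n_iT$, $a_i=(1+|n_i|)^{-\alpha}/\beta$ and $\gamma=1/(2\alpha)$. Then $D_i=O(|n_i|^{1/2})$, so the first two conditions of Definition 2 hold. Since $(1+|n_i|)/(1+|n_i+n|)\le1+|n|$, dominated convergence shows that $\beta\sum_nb_n\zeta(\cdot-nT)$ is a pattern.

These patterns are dense in the span of the shifts of $\zeta$. If $u\in\mathcal A$ is orthogonal to all these shifts, the $2\pi/T$-periodization of $\hat u\overline{\hat\zeta}$ vanishes. By (G), $\hat u\overline{\hat\zeta}=0$, and so $u=0$. The span is therefore dense in $\mathcal A$.

## APPENDIX III
## PROOF OF THEOREM 5

By Proposition 1, the filter $\tilde h$ satisfies (L). Below, $r_n$, $\delta$ and $\kappa$ refer to $\tilde h$. By Wiener's lemma, there is a real $g\in L_1$ with $\hat g=H/\tilde H$ near $\Sigma$. Put
$$v=g*y,\qquad f=\tilde y-v.$$
Then $v,f\in\mathcal A$ and $\tilde h*v=h*y$. In Steps 1–3, $u$ is an arbitrary pattern of $y$, with $\gamma,a_i,\theta_i,D_i$ as in Definition 2. We pass to subsequences freely.

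*Step 1: Rescaled limits.* Let $x\in\mathcal B$ satisfy $\|x\|_{\le\theta_i+D_i}=O(a_i^k)$ for some $k\ge1$, and put $x^i=x(\theta_i+\cdot)/a_i^k$. Then $|x^i(t)|\le C$ for $t\le D_i$, and $|x^i(t)|\le\|x\|_\infty t^{k/\gamma}$ for $t>D_i$.

We have $x^i=\chi*x^i$ for a fixed Schwartz function $\chi$, so the derivatives of the $x^i$ are locally uniformly bounded. A subsequence therefore converges locally uniformly, and as tempered distributions, to some $x^\infty\in\mathcal B$. By causality and dominated convergence, $\tilde h*x^i\to\tilde h*x^\infty$ pointwise. The same holds for each Volterra term.

*Step 2: The linear term.* For $t_n\le\theta_i+3D_i$,
$$r_n(v)\le|(h*y)(t_n)|=O(a_i).$$
The quantity $e^{-\kappa D_i/4}$ tends to zero faster than any power of $a_i$. Hence (12) gives
$$\|v\|_{\le\theta_i+2D_i}=O(a_i).\tag{19}$$
By Step 1, $v(\theta_i+\cdot)/a_i\to v^\infty\in\mathcal B$, and $\tilde h*v^\infty=h*u$. Wiener's lemma gives $v^\infty=g*u$.

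*Step 3: The term of order $k$.* Identity (17) is trivial for $k=1$. Let $k\ge2$, and assume it for all lower orders. For $x\in\mathcal A$,
$$(P_kx)(t)=\frac1{(2\pi)^k}\int_{\Sigma^k}H_k(\omega)\,e^{jt(\omega_1+\dots+\omega_k)}\prod_p\hat x(\omega_p)\,d\omega,\tag{20}$$
and likewise for the other orders and for $\tilde M$. The induction hypothesis thus gives $P_py=\tilde P_pv$ for $p<k$. By (D4) and (19), uniformly for $t\le\theta_i+2D_i$,
$$M(y)(t)-\tilde M(v)(t)=(P_ky-\tilde P_kv)(t)+O(a_i^{k+1}).$$

At the sampling times we may replace $M(y)$ by $\tilde M(\tilde y)$. Both $\tilde y$ and $v$ tend to zero uniformly on these half-lines, because $\theta_i+2D_i\to-\infty$. By (D1) for $\tilde M$, there are $\eta_i\to0$ such that, for $t_n\le\theta_i+2D_i$,
$$\big|(\tilde h*f)(t_n)-(P_ky-\tilde P_kv)(t_n)\big|\le Ca_i^{k+1}+\eta_i\|f\|_{\le t_n}.\tag{21}$$

Once $\eta_i\le\delta$, this gives $r_n(f)=O(a_i^k)$ for these $n$. By (12), $\|f\|_{\le\theta_i+D_i}=O(a_i^k)$. Step 1 provides a limit $f^\infty\in\mathcal B$ of $f(\theta_i+\cdot)/a_i^k$. Evaluate (21) at $\theta_i+nT$, divide by $a_i^k$, and let $i\to\infty$. We obtain
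$$\big(P_ku-\tilde P_k(g*u)\big)(nT)=(\tilde h*f^\infty)(nT),\qquad n\in\mathbb Z.\tag{22}$$

*Step 4: The guard band.* Let $\rho(\omega)=\sum_n\rho_ne^{j\omega nT}$ be a smooth periodic function that vanishes near $\Sigma$. Then $\sum_n\rho_nx(nT)=0$ for $x\in\mathcal A$, by Fourier inversion. By bounded pointwise approximation, the same holds for $x\in\mathcal B$. Define the continuous symmetric function
$$\Delta(\omega)=H_k(\omega)-\tilde H_k(\omega)\prod_p\hat g(\omega_p).$$
From (20) and (22),
$$\int_{\Sigma^k}\Delta(\omega)\,\rho(\omega_1+\dots+\omega_k)\prod_p\hat u(\omega_p)\,d\omega=0.$$
This holds for every pattern $u$, and by density for every $u\in\mathcal A$. By polarization and complex linearity, the product may be replaced by a tensor product of any $k$ functions in $L_2(\Sigma)$. Hence $\Delta(\omega)\rho(\omega_1+\dots+\omega_k)=0$ on $\Sigma^k$.

Let $I$ be a longest band of $\Sigma$. Sums of $k$ interior points of $I$ fill an interval longer than $I$. By (G), this interval cannot lie within the closed set $\Sigma+(2\pi/T)\mathbb Z$. We can therefore choose $\rho$ to be nonzero at one such sum. It follows that $\Delta$ vanishes on an open box in $I^k$, so (17) holds on that box.

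*Step 5: Continuation.* The difference of the two sides of (17) is the transform of a finite measure on $[0,\infty)^k$. In each variable it is holomorphic in the lower half-plane and continuous up to the real line. Applying the Schwarz reflection principle in one variable at a time shows that it vanishes on $\mathbb R^k$. This completes the induction.

By (17) and (20), $P_ky=\tilde P_kv$ for every $k$. For all sufficiently negative $n$, the Volterra series converge at $nT$, and so
$$\tilde M(v)(nT)=M(y)(nT)=\tilde M(\tilde y)(nT).$$
Theorem 2, applied to $\tilde M$, gives $\tilde y=v$. Hence $\tilde h*\tilde y=h*y$.
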